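# Every Algorithmic Adversary Can Be Made Smooth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiez, Jin, Netrapalli and Ratliff showed how to play the minimizing side of a nonconvex-nonconcave game when the opponent's algorithm is, for every random seed, a smooth function of the min-player's strategy $x\in\mathbb R^d$. Their smoothness bounds for gradient ascent are exponential in the number of steps, and projected methods are not smooth at all. We prove that every algorithm with bounded output, even a discontinuous one, has a smooth version. With probability $1-\delta$, this version returns the original algorithm's answer at a nearby input. It calls the original algorithm once, has almost linear overhead, and is $(d/\delta)^{1+o(1)}$-Lipschitz and $(d/\delta)^{2+o(1)}$-gradient Lipschitz. Both exponents are optimal, even with unlimited computation. The main tool is an almost linear time rounding of $\mathbb R^d$ whose cells are nearly as well padded as isoperimetry allows. This rounding also yields an efficient replicable mean estimator with $d^{2+o(1)}$ samples, which is the optimal exponent.

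## 1 Introduction

We study $\min_x\max_y f(x,y)$ for a smooth $f$ that is neither convex in $x$ nor concave in $y$, as in adversarial training and generative adversarial networks. The inner maximization is intractable in general. Under box constraints, even finding a first-order equilibrium is PPAD-hard and needs exponentially many queries [4, 5].

Fiez et al. [9] propose to replace the inner maximum by the output $\mathcal A(x,z)$ of the algorithm that the max-player runs with seed $z$. If $\mathcal A(\cdot,z)$ and its Jacobian are Lipschitz, stochastic subgradient descent finds a stationary point of the resulting objective. The cost is polynomial in the two Lipschitz constants.

Two obstacles limit this approach. First, the constants proved in [9] for $T$ steps of gradient ascent are exponential in $T$, and the authors expect the same of other popular methods. The standard guarantee for reaching an $\epsilon$-stationary point needs $T$ of order $\epsilon^{-2}$, so the resulting bound for the min-player is exponential in $\epsilon^{-2}$. Second, projected gradient ascent, the usual attack in adversarial training, is not gradient Lipschitz. Handling nonsmooth algorithms is left open in [9]. Together these raise a basic question: *does an adversary lose any power by being smooth?*

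**This work** shows that it loses essentially none, once the smoothness constants may depend on the dimension, and it determines the dependence required.

* Every algorithm with bounded output can be smoothed using one call and almost linear additional time. The Lipschitz constant is $d^{1+o(1)}$, however long the algorithm runs (Theorem 1).
* A Lipschitz constant of order $d$ is necessary, already to earn a positive payoff in a game whose smoothness parameters are absolute constants (Theorem 2).
* For first-order adversaries, the dimension of $x$ can be replaced by the dimension of $y$, at a cost polynomial in $T$ (Theorem 4). With either conversion, the min-player's algorithm of [9] runs in polynomial time (Corollary 3).

The plan is to round $x$ using a random partition of $\mathbb R^d$, run the algorithm at the rounded point, and interpolate near cell boundaries. The difficulty is the choice of partition. A shifted grid is fast but gives Lipschitz constant $d^{3/2}$. The classical partitions that give order $d$ take exponential time to locate a point. Our main technical result, Theorem 3, is nearly optimal in both respects. It may be of independent interest, since Hopkins et al. [10] identified efficient partitions of this quality as the missing ingredient for optimal replicable estimation.

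## 2 Related Work

**Minimax optimization against bounded adversaries.** We use the model and the min-player's algorithm of [9], whose analysis builds on Davis and Drusvyatskiy [7]. Mangoubi and Vishnoi [15] obtain polynomial guarantees for a different model, in which the max-player follows greedy paths. Attia and Koren [2] prove exponential sensitivity of Nesterov's method even on convex objectives. Scieur et al. [20] study the growth of unrolled Jacobians on quadratics. These sensitivity results concern fixed algorithms, whereas we modify the algorithm.

**Smoothing.** Randomized smoothing [8] and perturbed optimizers [3] make an *expectation* over noise smooth. An individual sample need not be smooth, and an average of good responses in a nonconcave problem need not be a good response. Kornowski and Shamir [13] show that efficient smoothing of Lipschitz functions must depend on the dimension. Turning random partitions into partitions of unity is an idea we take from the Lipschitz extension theory of Lee and Naor [14].

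**Random partitions and rounding.** Ball carving gives optimal random partitions of Euclidean space [6]. Kindler, O'Donnell, Rao and Wigderson [12] round $\mathbb R^d$ to $\mathbb Z^d$ with $\ell_\infty$ error at most one, separating $x$ and $x'$ with probability $O(\|x-x'\|_2)$. Both procedures use exponentially many trials. Naor and Regev [19] construct convex integer tiles with surface area $d^{1/2+o(1)}$.

Rounding is also a basic tool for replicability [11]. Hopkins et al. [10] relate replicable mean estimation to low-surface-area tilings. They show that the optimal sample complexity is quadratic in $d$, obtain cubic complexity up to logarithms in polynomial time, and leave efficient isoperimetric tilings open. To our knowledge, earlier polynomial-time roundings of all of $\mathbb R^d$ improve on the grid only by logarithmic factors.

**Isolation by random weights.** Our construction uses two earlier ideas. Exponential shifts, and the spacing estimate in Lemma 2, come from graph clustering [16, 17]. Isolating an optimum by random weights goes back to [18], and doing so in stages along a tree of variable blocks, with weights of decreasing precedence, appears in [1]. The new point is that consecutive scales can be very close while all lists of near-optimal partial solutions stay short.

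## 3 Preliminaries

Unmarked norms are Euclidean or operator norms, and $\partial_e$ is the derivative along the vector $e$. The following assumption and definition are those of [9].

**Assumption 1.** The function $f:\mathbb R^{d_1}\times\mathbb R^{d_2}\to\mathbb R$ satisfies $|f|\le B$, and $f$, $\nabla f$, $\nabla^2f$ are Lipschitz with constants $G$, $L$, $\rho$, respectively.

**Definition 1 (Algorithm smoothness).** An algorithm $\mathcal A(x,z)$ is $G'$-Lipschitz and $L'$-gradient Lipschitz if, for *every* seed $z$, the map $\mathcal A(\cdot,z)$ is $G'$-Lipschitz and its Jacobian is $L'$-Lipschitz.

Against algorithms $\mathcal A_1,\dots,\mathcal A_k$, the min-player minimizes
$$g(x)=\mathbb E_z\max_{i\in[k]} f(x,\mathcal A_i(x,z_i)).$$
Write $g_\lambda(x)=\min_{x'}\{g(x')+\|x-x'\|^2/(2\lambda)\}$ for its Moreau envelope.

**Proposition 1 ([9, Theorem 1]).** Suppose Assumption 1 holds and each $\mathcal A_i$ is $G'$-Lipschitz and $L'$-gradient Lipschitz. Put $\widehat G=G(1+G')$ and $\widehat L=L(1+G')^2+GL'$. After $O(B\widehat L\widehat G^2\epsilon^{-4})$ iterations, stochastic subgradient descent returns $\bar x$ with $\mathbb E\|\nabla g_{1/2\widehat L}(\bar x)\|^2\le\epsilon^2$. An iteration evaluates each $f(x,\mathcal A_i(x,z_i))$ and its total gradient once.

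We say that an algorithm $\mathcal B(x,z')$ has *range $D$* if, for every seed $z'$, its outputs lie in a convex set $\mathcal Y$ of diameter at most $D$ that contains a known point $y_0$. Both $\mathcal Y$ and $y_0$ may depend on $z'$, but not on $x$. Algorithms are assumed measurable, and no other regularity is required of $\mathcal B$.

Running times count bit operations and real arithmetic operations, including comparisons, floors and logarithms. Throughout, $0<\delta\le1/2$, and $\xi$ is a fixed nondecreasing function with
$$\xi(N)=\exp\Big(O\Big(\frac{\log N\,\log\log\log N}{\log\log N}\Big)\Big)=N^{o(1)}\qquad(N\to\infty).$$

## 4 Main Results

Section 4.1 states the smoothing theorem, Section 4.2 shows that it is nearly optimal, and Section 4.3 presents the rounding scheme behind it. Here $d=d_1$. The proofs are in Appendices A and B.

### 4.1 Smoothing an arbitrary algorithm

**Theorem 1.** Let $\mathcal B$ be any algorithm on $\mathbb R^d$ with range $D$. For $r>0$, put
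$$K=\xi(d/\delta)\,\frac{d}{\delta r}.$$
There is an algorithm $\mathcal A$ with seed $(z,z')$ and values in $\mathcal Y$ such that:

(a) $\mathcal A$ is $DK$-Lipschitz and $DK^2$-gradient Lipschitz.

(b) For every $x$, with probability at least $1-\delta$ over $z$, there is a point $\hat x=\hat x(x,z)$ with $\|\hat x-x\|\le r$ such that $\mathcal A(x,(z,z'))=\mathcal B(\hat x,z')$ for all $z'$.

(c) For every input and seed, the output and its Jacobian are computed with at most one call to $\mathcal B$ and $O(d\,\xi(d/\delta)+d_2)$ further operations. The Jacobian has rank at most one and is returned in factored form.

By (b), guarantees that $\mathcal B$ has at every input pass to $\mathcal A$, with additional failure probability $\delta$. Under Assumption 1, replacing $\hat x$ by $x$ changes the suboptimality of a response by at most $2Gr$, its gradient by at most $Lr$, and its Hessian by at most $\rho r$. Thus approximate global optimality, stationarity and second-order stationarity are all preserved.

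### 4.2 A matching lower bound

**Theorem 2.** For every $d\ge3$ there is a function $f:\mathbb R^d\times\mathbb R^{d_2}\to[0,1]$, with $d_2=O(d)$, that satisfies Assumption 1 with absolute constants and has the following properties. For every $x$, the maximum of $f(x,\cdot)$ over the unit ball is $1$. If an algorithm $\mathcal A$ with values in the unit ball satisfies
$$\Pr_z[f(x,\mathcal A(x,z))>0]\ge1-\delta\qquad\text{for every }x,$$
then any Lipschitz constant $G'$ and any gradient Lipschitz constant $L'$ of $\mathcal A$ obey
$$G'\ge\frac d{8\delta},\qquad L'\ge\Big(\frac d{16\delta}\Big)^2.$$

The theorem places no limit on running time. Its proof also shows that property (b) of Theorem 1 forces $G'=\Omega(Dd/(\delta r))$ and $L'=\Omega(Dd^2/(\delta r)^2)$ for some $\mathcal B$. So Theorem 1 is optimal in $d$, $\delta$, $r$ and $D$ simultaneously, up to the factors of $\xi$. In particular, the failure probability cannot be removed.

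### 4.3 Smooth rounding in almost linear time

**Theorem 3.** Let $\xi=\xi(d/\delta)$. A seed $z$ of at most $d\xi$ random bits determines $C^2$ functions $\chi_c:\mathbb R^d\to[0,1]$, indexed by $c\in\mathbb Z^d$, with the following properties. Parts (a), (b) and (d) hold for every seed.

(a) The closed supports are pairwise disjoint, and the support of $\chi_c$ lies in $c+(-1,1)^d$. Also $\chi_{c+2b}(x+2b)=\chi_c(x)$ for all $b\in\mathbb Z^d$.

(b) For all $x,e\in\mathbb R^d$ and $q\in\{1,2\}$,
$$|\partial_e^q\chi_c(x)|\le(\xi\|e\|_1/\delta)^q.$$

(c) For every $x$, with probability at least $1-\delta$, some $c$ has $\chi_c(x)=1$.

(d) Given $x$, one can use at most $d\xi$ operations to find the index $c$ with $\chi_c(x)>0$, together with $\chi_c(x)$ and $\nabla\chi_c(x)$, or to report that there is no such index.

**The idea.** We round $x$ to the lattice point with the highest score, where the score is $-\|c-x\|^2$ plus noise. Without noise, the winner typically leads by only about $1/d$. Independent exponential noise on all lattice points creates a much larger lead, but then the winner is hard to find.

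We therefore add noise in stages along a tree of coordinate blocks. The noise on a block leaves few assignments to that block near the top. The noise at later stages is smaller and can only select among those few. Each stage merges $2^m$ blocks while reducing the noise scale by a factor of only $m^2$. For slowly growing $m$, the final lead is $d^{-o(1)}$.

**Parameters.** By appending zero coordinates, assume $d=2^n$ with $n\ge1$. Part (a) ensures that the appended coordinates of $c$ are zero. Set
$$\ell=\lceil\log_2(d/\delta)\rceil+\ell_0,\qquad m=\lceil\tfrac12\log_2\ell\rceil,\qquad p=2^m,\qquad M=6\ell,\qquad \tau=\lceil8M/m\rceil,$$
$$Q=M^p4^{\tau+p},\qquad H=\lceil n/m\rceil,\qquad s_i=\frac{m^{-2i}}{2\tau},\qquad \gamma=\frac{\delta s_H}4 .$$
Since $p\le2\sqrt\ell$ and $n\le\ell$,
$$\log Q=O\Big(\frac{\ell}{\log\ell}\Big),\qquad \log\frac1{s_H}=O\Big(\frac{\ell\log\log\ell}{\log\ell}\Big).\tag{1}$$
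We fix the absolute constant $\ell_0\ge10$ large enough that $Q\le2^\ell$ always holds.

**Scores.** Arrange the coordinates as the leaves of a complete binary tree, with leaves at height $0$ and the root $o$ at height $n$. Let $I_v$ be the set of coordinates below a node $v$. A subscript $v$ on a vector denotes restriction to $I_v$.

The nodes at height $j_i=\min(im,n)$ form *stage* $i$, for $0\le i\le H$. Each node $v$ of a stage $i\ge1$ independently draws a hash function $U_v:\{0,1\}^{I_v}\to\{1,\dots,2^M\}$ whose values are uniform and $Q$-wise independent. Its noise is
$$W_v(b)=s_i\big(M-\log_2U_v(b\bmod 2)\big)\in[0,Ms_i],\qquad b\in\mathbb Z^{I_v}.$$
All other nodes have $W_v=0$. The score at a leaf is $F_v(b,x)=-(b-x_v)^2$. At a node with children $u,u'$ it is
$$F_v(b,x)=F_u(b_u,x)+F_{u'}(b_{u'},x)+W_v(b).$$

**Lists.** Define
$$a_j=2Ms_{\lfloor j/m\rfloor+1}\quad(0\le j<n),\qquad t_j=2\sum_{j'=j}^{n-1}a_{j'}\quad(0\le j\le n).$$
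For a given $x$ and a node $v$ of height $j$, the *deficit* of $b$ and the *list* at $v$ are
$$\operatorname{def}_v(b)=\max_{b'}F_v(b',x)-F_v(b,x),\qquad \mathcal L_v=\{b:\operatorname{def}_v(b)\le t_j\}.$$

**Weights.** Let $\psi$ equal $1$ on $(-\infty,0]$, $1-10t^3+15t^4-6t^5$ on $[0,1]$, and $0$ on $[1,\infty)$. It is nonincreasing and $C^2$. The *lead* of $c\in\mathbb Z^d$ over $b\in\mathbb Z^{I_v}$ is
$$\Delta_v(c,b,x)=F_v(c_v,x)-F_v(b,x).$$
This is an affine function of $x_v$ with gradient $2(c_v-b)$. For a node $v$ of height $1\le j<n$, and for the root, put
$$S_v(c,x)=\frac1{2Q}\sum_{b}\psi\Big(\frac{\Delta_v(c,b,x)-t_j}{a_{j-1}}\Big),\qquad S_o(c,x)=\sum_{b\ne c}\psi\Big(\frac{\Delta_o(c,b,x)}\gamma-1\Big).$$
Finally, taking the product over all internal nodes including the root, let
$$\chi_c(x)=\prod_v\psi\big(2S_v(c,x)-1\big).\tag{2}$$
The root factor vanishes unless $c$ wins by a margin. The other factors vanish when a list is too long, which gives a worst-case time bound without losing smoothness.

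> **Algorithm 1: Evaluating the weights at $x$**
>
> 1. Compute the lists at the leaves.
> 2. Going upward, score the members of $\mathcal L_u\times\mathcal L_{u'}$ at each node $v$ with children $u,u'$. Keep as $\mathcal L_v$ those within $t_j$ of the best, where $j$ is the height of $v$.
> 3. If a list below the root ever has more than $2Q$ members, stop and report that all weights vanish.
> 4. Choose a maximizer $c$ at the root. Evaluate (2) and its gradient, summing only over $\mathcal L_u\times\mathcal L_{u'}$ in each $S_v$.

Theorem 3 also gives an efficient counterpart of the rounding in [12].

**Corollary 1.** Let $\xi=\xi(d/\delta)$. There is a random map $R:\mathbb R^d\to\mathbb R^d$ that can be sampled and evaluated in $O(d\xi)$ operations, always satisfies $\|R(x)-x\|_\infty<1$, and has
$$\Pr[R(x)\ne R(x')]\le\xi\|x-x'\|+\delta\qquad\text{for all }x,x'.$$
Consequently, the mean of a distribution with covariance at most $I$ can be estimated to Euclidean error $\epsilon$, with probability $1-\delta$, from $N=\lceil8\xi^2d^2/(\epsilon\delta)^2\rceil$ samples in $O(Nd)$ operations. Two runs with independent samples and a shared seed return identical estimates with probability at least $1-2\delta$.

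## 5 Smooth Versions of Popular Algorithms

We now return to the adversaries considered in [9]. The proofs are in Appendix C.

**Unconstrained ascent.** Suppose $f$ is an average of functions satisfying Assumption 1. With step size $\eta$, $T$-step stochastic gradient ascent (SGA) has range $2\eta GT$. In the Nesterov version (SNAG), step $t$ has length at most $\eta Gt$, so the range is $2\eta GT^2$. Theorem 1 gives the following Lipschitz constants. The new gradient Lipschitz constants are larger by one more factor of $K$.

| Algorithm | Original algorithm [9] | Smoothed algorithm |
|---|---|---|
| $T$-step SGA | $(1+\eta L)^T$ | $2\eta GTK$ |
| $T$-step SNAG with parameter $\theta$ | $T(1+\eta L/\theta)^T$ | $2\eta GT^2K$ |
| Projected ascent on a convex set of diameter $D$ | not gradient Lipschitz | $DK$ |

**Projected ascent.** Let $\mathcal Y$ be closed and convex, with diameter $D$ and projection $\Pi$. Stationarity is measured by the gradient mapping
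$$\Gamma(x,y)=L\big(\Pi(y+\nabla_yf(x,y)/L)-y\big).$$

**Corollary 2.** Under Assumption 1, there is an adversary that makes at most $\lceil4LB/\epsilon^2\rceil$ projected gradient steps and, for every $x$, satisfies $\|\Gamma(x,\mathcal A(x,z))\|\le2\epsilon$ with probability at least $1-\delta$. It is $DK$-Lipschitz and $DK^2$-gradient Lipschitz, with $K=\xi(d_1/\delta)\,d_1L/(\delta\epsilon)$.

**First-order adversaries.** In adversarial training, $d_1$ counts model parameters and can be much larger than $d_2$. One can then round the gradients instead of $x$. Call $\mathcal B$ a *$T$-query first-order algorithm* if, for each seed, it has the form
$$y_t=\Phi_t(g_1,\dots,g_{t-1}),\qquad g_t=\nabla_yf_t(x,y_t),\qquad \mathcal B(x)=\Phi_{T+1}(g_1,\dots,g_T).$$
Here the functions $f_t$ are chosen by the seed and satisfy Assumption 1. The maps $\Phi_t$ are arbitrary, and $\Phi_{T+1}$ takes values in a convex set $\mathcal Y\ni y_0$ of diameter $D$. This includes projected sign-gradient ascent and projected Adam.

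**Theorem 4.** Let $\mathcal B$ be a $T$-query first-order algorithm. For $r>0$, put
$$K'=\xi(d_2T/\delta)\,\frac{T^2d_2}{\delta r}.$$
There is an algorithm making at most $T$ gradient queries that is $DLK'$-Lipschitz and $D(L^2K'^2+\rho K')$-gradient Lipschitz. For every $x$, with probability at least $1-\delta$, its output is that of $\mathcal B$ run at $x$ with each gradient changed by at most $r$.

**Corollary 3.** Suppose Assumption 1 holds. Take any $k$ algorithms with range $D$, and smooth each by Theorem 1. Against the smoothed algorithms, the min-player attains the guarantee of Proposition 1 in
$$O\Big(BG^2(1+DK)^2\big[L(1+DK)^2+GDK^2\big]\,\epsilon^{-4}\Big)$$
iterations. Each iteration runs every original algorithm at most once and differentiates through none of them. For first-order algorithms smoothed by Theorem 4, the iteration count is polynomial in $T,d_2,1/\epsilon,1/\delta,1/r,D,B,G,L,\rho$, and is independent of $d_1$.

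**Remarks on the scope of the results.** The guarantee concerns the surrogate $g$ formed from the smoothed adversaries. It does not assert stationarity against the unmodified algorithms or a first-order equilibrium of $f$, so it is consistent with [4, 5]. If only the expected payoff needs to be smooth, adding Gaussian noise to the input already suffices. Theorem 1 provides the stronger property in Definition 1, which holds seed by seed. Finally, our bounds are asymptotic. The $o(1)$ decays slowly and the constants are large, so we make no claim about practical performance.

## 6 Conclusion

Every bounded adversary has a smooth version with essentially the same guarantees and almost linear overhead. The worst-case price is a Lipschitz constant of $(d/\delta)^{1+o(1)}$, and it does not grow with the number of steps. This brings long-running and nonsmooth adversaries into the framework of [9] at polynomial cost. It remains open whether the factor $\xi$ can be made constant in polynomial time, and what the best dependence on $T$ is in Theorem 4.

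## References

[1] M. Agrawal, R. Gurjar, A. Korwar, N. Saxena. Hitting-sets for ROABP and sum of set-multilinear circuits. *SIAM J. Comput.*, 2015.

[2] A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.

[3] Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, F. Bach. Learning with differentiable perturbed optimizers. *NeurIPS*, 2020.

[4] M. Bernasconi, M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026.

[5] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

[6] M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin. Approximating a finite metric by a small number of tree metrics. *FOCS*, 1998.

[7] D. Davis, D. Drusvyatskiy. Stochastic subgradient method converges at the rate $O(k^{-1/4})$ on weakly convex functions. arXiv:1802.02988, 2018.

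[8] J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.

[9] T. Fiez, C. Jin, P. Netrapalli, L. Ratliff. Minimax optimization with smooth algorithmic adversaries. arXiv:2106.01488, 2021.

[10] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, C. Ye. Replicability in high dimensional statistics. *FOCS*, 2024.

[11] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. *STOC*, 2022.

[12] G. Kindler, R. O'Donnell, A. Rao, A. Wigderson. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.

[13] G. Kornowski, O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. arXiv:2104.06763, 2021.

[14] J. R. Lee, A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 2005.

[15] O. Mangoubi, N. Vishnoi. Greedy adversarial equilibrium: an efficient alternative to nonconvex-nonconcave min-max optimization. *STOC*, 2021.

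[16] G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.

[17] G. Miller, R. Peng, A. Vladu, S. C. Xu. Improved parallel algorithms for spanners and hopsets. *SPAA*, 2015.

[18] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

[19] A. Naor, O. Regev. An integer parallelotope with small surface area. *J. Funct. Anal.*, 2023.

[20] D. Scieur, Q. Bertrand, G. Gidel, F. Pedregosa. The curse of unrolling: rate of differentiating through optimization. *NeurIPS*, 2022.

## A Proof of Theorem 3

The noise is bounded, so $F_v(b,x)\to-\infty$ as $\|b\|\to\infty$, locally uniformly in $x$. Hence all maxima are attained, all sums in (2) are locally finite, and each $\chi_c$ is $C^2$. A *winner* at $x$ is a maximizer of $F_o(\cdot,x)$.

### A.1 Properties that hold for every seed

Let $\omega_v=Ms_i$ if $v$ belongs to a stage $i\ge1$, and $\omega_v=0$ otherwise. Thus $0\le W_v\le\omega_v$. The scales $s_i$ decrease by the factor $m^2\ge2$, so a node $u$ of height $j<n$ satisfies
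$$\sum_{w\text{ a proper ancestor of }u}\omega_w\le a_j.\tag{3}$$
Each $s_i$ occurs in at most $m$ of the numbers $a_j$. Therefore
$$t_{j_i}\le8mMs_{i+1}\le\tau s_i\qquad(0\le i<H).\tag{4}$$
In particular, $t_0\le1/2$. At a leaf $v$ the best score is at least $-1/4$, so every $b\in\mathcal L_v$ has
$$|b-x_v|\le\sqrt{3/4}<1.\tag{5}$$
A leaf list therefore consists of one integer or two consecutive integers.

For a node $v$ of height $j\ge1$ with children $u,u'$, define its *candidates* by
$$\mathcal P_v=\{b:\operatorname{def}_u(b_u)+\operatorname{def}_{u'}(b_{u'})\le t_{j-1}\}\subseteq\mathcal L_u\times\mathcal L_{u'}.$$
This set depends only on $x$ and the noise strictly below $v$.

**Lemma 1.** Let $c$ be a winner at $x$, and let $v$ have height $j\ge1$. If $\Delta_v(c,b,x)\le t_j+a_{j-1}$, then $b\in\mathcal P_v$. In particular, $c_v\in\mathcal P_v$ and $\mathcal L_v\subseteq\mathcal P_v$.

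*Proof.* Replace the block $c_v$ of $c$ by a maximizer of $F_v$. This cannot increase the root score. Apart from $F_v$, it changes only the noise at the proper ancestors of $v$. Hence
$$\operatorname{def}_v(c_v)\le\sum_{w\text{ a proper ancestor of }v}\omega_w.$$
Comparing $b$ with the concatenation of maximizers of $F_u$ and $F_{u'}$ gives
$$\operatorname{def}_u(b_u)+\operatorname{def}_{u'}(b_{u'})\le\operatorname{def}_v(b)+\omega_v=\Delta_v(c,b,x)+\operatorname{def}_v(c_v)+\omega_v.$$
By (3) applied to $u$, the right side is at most $t_j+2a_{j-1}=t_{j-1}$. The final assertions follow from $\Delta_v(c,c_v,x)=0$ and $\Delta_v(c,b,x)\le\operatorname{def}_v(b)$. ∎

Applying the lemma down the tree shows that every coordinate of a candidate lies in the corresponding leaf list. Thus
$$\text{distinct members of }\mathcal P_v\text{ are at }\ell_\infty\text{ distance }1\text{, and so are distinct modulo }2.\tag{6}$$

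Now suppose $\chi_c(x)>0$. Then $S_v(c,x)<1$ at every internal node. At the root, this gives $\Delta_o(c,b,x)>\gamma$ for all $b\ne c$. At any other internal node, each member of $\mathcal L_v$ contributes $1/(2Q)$ to $S_v$. We have shown that
$$\chi_c(x)>0\ \Longrightarrow\ c\text{ leads every other point by more than }\gamma,\text{ and }|\mathcal L_v|\le2Q\text{ for all }v\ne o.\tag{7}$$

**Proof of (a).** On the closed support of $\chi_c$, the point $c$ leads by at least $\gamma>0$, so the supports are disjoint. Lemma 1 and (5) give their location. The noise has period $2$ in each coordinate, which gives the periodicity.

**Proof of (b).** By continuity, it suffices to consider $x$ with $\chi_c(x)>0$. A term of $S_v$ whose argument is at least $1$ has zero value and zero first and second derivatives. Since $t_n=0$ and $2\gamma\le a_{n-1}$, Lemma 1 shows that all remaining terms have $b\in\mathcal P_v$, at the root as well as at the other nodes. By (7), there are at most $4Q^2$ such terms. By (6), each of them satisfies $|\partial_e\Delta_v|\le2\|e_v\|_1$.

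Every $a_j$ is at least $\gamma$, and the leads are affine in $x$. The chain rule therefore gives, for an absolute constant $C$ and $q=1,2$,
$$\big|\partial_e^q\,\psi(2S_v(c,x)-1)\big|\le\big(CQ^2\|e_v\|_1/\gamma\big)^q.$$
All factors in (2) lie in $[0,1]$, and the nodes of each height partition the coordinates. The product rule now yields
$$|\partial_e^q\chi_c(x)|\le\Big(\frac{CQ^2}\gamma\sum_v\|e_v\|_1\Big)^q=\Big(\frac{4CQ^2n}{s_H}\cdot\frac{\|e\|_1}\delta\Big)^q.$$
By (1), the factor $4CQ^2n/s_H$ is at most $\xi(d/\delta)$ for a suitable $\xi$ of the stated order.

**Proof of (d).** By Lemma 1, Algorithm 1 computes the lists exactly. If it stops in Step 3, then all weights vanish by (7). Otherwise, (7) shows that only the chosen winner can have positive weight. Lemma 1 shows that Step 4 includes every term that affects this weight or its gradient. A weight that vanishes has zero gradient, because it is nonnegative.

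Implement $U_v$ as a random polynomial of degree less than $Q$ over $\mathbb F_{2^w}$, truncated to $M$ bits. Take $w$ to be the least number of the form $2\cdot3^a$ that is at least $\max(|I_v|,M)$. The field is then defined by the standard irreducible polynomial $X^w+X^{w/2}+1$. The hash function uses $Qw$ seed bits, and an evaluation takes $Qw\operatorname{polylog}(w)$ operations with fast multiplication.

Each node handles at most $4Q^2$ vectors of length $|I_v|$, and the sum of $|I_v|$ over internal nodes is $nd$. The total time and seed length are therefore at most $dQ^3\operatorname{poly}(\ell)$. By (1), this is at most $d\xi$ for a suitable $\xi$.

### A.2 The success probability

The next lemma is the spacing estimate for exponential shifts [16, 17]. We include its short proof.

**Lemma 2.** Let $\mu_b$ be finitely many real numbers, and let $E_b$ be independent with $\Pr[E_b>t]=2^{-t}$ for $t\ge0$. For an integer $N\ge1$, the probability that more than $N$ of the values $\mu_b+E_b$ lie within $t$ of their maximum is at most $(1-2^{-t})^N$.

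*Proof.* We may assume that there are more than $N$ values. Condition on the set of indices of the $N$ largest values and on all the other values. Let $y$ be the largest of the others. By memorylessness, the top $N$ values are conditionally independent, and the one with index $b$ is distributed as $\max(\mu_b,y)+E_b$. The event requires each of them to be at most $y+t$. ∎

Fix $x$. Call a node $u$ of stage $i$ *good* if, for every integer $q\ge1$, at most $M2^q$ members of $\mathcal L_u$ have deficit at most $qs_i$. Every leaf is good.

**Lemma 3.** Let $v$ have height $j$ with $j_i<j\le j_{i+1}$. If all descendants of $v$ in stage $i$ are good, then $|\mathcal P_v|\le Q$.

*Proof.* There are $p'\le p$ such descendants $u$, and there is no noise strictly between them and $v$. So the sum of the deficits at the two children of $v$ equals $\sum_u\operatorname{def}_u(b_u)$. For $b\in\mathcal P_v$, (4) gives
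$$\sum_u\operatorname{def}_u(b_u)\le t_{j-1}\le t_{j_i}\le\tau s_i.$$
In particular, $b_u\in\mathcal L_u$ for each $u$.

Put $q_u=\lfloor\operatorname{def}_u(b_u)/s_i\rfloor+1$. These are $p'$ positive integers with sum at most $\tau+p$, so there are at most $\binom{\tau+p}{p'}\le2^{\tau+p}$ possible vectors $(q_u)$. By goodness, each vector arises from at most $\prod_uM2^{q_u}\le M^p2^{\tau+p}$ points $b$. The product of these two bounds is $Q$. ∎

**Proof of (c).** Let $v$ belong to a stage $i\ge1$. Condition on the noise strictly below $v$, and suppose that $|\mathcal P_v|\le Q$. By (6) and $Q$-wise independence, the values $U_v(b\bmod2)$ for $b\in\mathcal P_v$ are independent and uniform. We may therefore write them as $\lceil2^{M-E_b}\rceil$, with $E_b$ as in Lemma 2.

Except with probability $Q2^{-M/2}\le2^{-2\ell}$, every $E_b$ is at most $M/2$. In that case,
$$0\le E_b-W_v(b)/s_i\le\log_2(1+2^{E_b-M})\le\zeta:=2^{1-3\ell}.$$
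Let $\mu_b=(F_v(b,x)-W_v(b))/s_i$, which is fixed by the conditioning. A candidate with deficit at most $ts_i$ then has $\mu_b+E_b$ within $t+\zeta$ of the largest such value over $\mathcal P_v$.

Recall that $\mathcal L_v\subseteq\mathcal P_v$. Outside the exceptional event, Lemma 2 bounds the probability that goodness fails at a given $q$ by
$$(1-2^{-q-1})^{M2^q}\le e^{-M/2}=e^{-3\ell}.$$
Goodness cannot fail at any $q>\ell$, since $Q\le2^\ell$. Removing the conditioning, we obtain
$$\Pr\big[|\mathcal P_v|\le Q\text{ and }v\text{ is not good}\big]\le2^{-2\ell}+\ell e^{-3\ell}\le2^{1-2\ell}.\tag{8}$$

At the root, every point with deficit less than $2\gamma$ is a candidate, by Lemma 1. Apply Lemma 2 with $N=1$ and $t=2\gamma/s_H+\zeta=\delta/2+\zeta$. This gives
$$\Pr\big[|\mathcal P_o|\le Q\text{ and two points have root deficit}<2\gamma\big]\le2^{-2\ell}+(\delta/2+\zeta)\ln2\le\delta/2.\tag{9}$$

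There are fewer than $d$ internal nodes, and $d\,2^{1-2\ell}\le\delta/2$. So with probability at least $1-\delta$, none of the events in (8) and (9) occurs. Induction over the stages, using Lemma 3, then shows that all stage nodes are good and that $|\mathcal P_v|\le Q$ at every internal node.

It follows that the winner $c$ leads by at least $2\gamma$, so $S_o(c,x)=0$. At every other internal node, Lemma 1 gives $S_v(c,x)\le|\mathcal P_v|/(2Q)\le1/2$. Every factor of (2) therefore equals $1$. This completes the proof of Theorem 3. ∎

## B Proofs of the Remaining Results in Section 4

**Proof of Theorem 1.** Let $h=r/\sqrt d$. Take the weights of Theorem 3 with seed $z$, and define
$$\mathcal A(x,(z,z'))=y_0+\sum_{c\in\mathbb Z^d}\chi_c(x/h)\,\big(\mathcal B(hc,z')-y_0\big).$$
The supports are disjoint, closed and locally finite. Hence $\mathcal A$ is $C^2$ in $x$, and at most one term is nonzero near any point. The output is a convex combination of two points of $\mathcal Y$.

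For a Euclidean unit vector $e$ we have $\|e\|_1\le\sqrt d$. Theorem 3(b) gives
$$\|\partial_e^q\mathcal A\|\le D\Big(\frac{\xi\sqrt d}{\delta h}\Big)^q=DK^q,\qquad q=1,2.$$
For each unit vector $e'$, the symmetric Hessian of $\langle e',\mathcal A\rangle$ thus has norm at most $DK^2$. This proves (a).

If $\chi_c(x/h)=1$, the output is $\mathcal B(hc,z')$, and $\|hc-x\|\le h\sqrt d=r$. So (b) follows from Theorem 3(c). The Jacobian is the outer product of $\mathcal B(hc,z')-y_0$ and $h^{-1}\nabla\chi_c(x/h)$, so (c) follows from Theorem 3(d). ∎

**Proof of Theorem 2.** Let $\Lambda=d^{-1/2}\mathbb Z^d$. Every point of $\mathbb R^d$ is within $1/2$ of $\Lambda$. By comparing volumes, a ball of radius $3$ contains at most $C^d$ points of $\Lambda$, for an absolute constant $C$. Greedy coloring therefore colors $\Lambda$ with at most $C^d$ colors, so that distinct points within distance $3$ receive different colors.

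For some $d_2=O(d)$, the unit sphere of $\mathbb R^{d_2}$ contains that many points at pairwise distance at least $1$. Assigning these to the colors gives unit vectors $y_c$, for $c\in\Lambda$, with
$$\|y_c-y_{c'}\|\ge1\qquad\text{whenever }0<\|c-c'\|\le3.$$
Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$, is positive on $(-\infty,1)$, and vanishes on $[1,\infty)$. Set
$$f(x,y)=\sum_{c\in\Lambda}\varphi(\|x-c\|^2)\,\varphi(16\|y-y_c\|^2).$$
The terms have disjoint supports, and their first three derivatives have operator norms bounded by absolute constants. So Assumption 1 holds. If $c$ is a nearest lattice point to $x$, then $f(x,y_c)=1$.

Let $\mathcal A$ be as in the theorem and $G'$-Lipschitz. Let $\Omega$ be a cube of side $N$. By Fubini's theorem, some seed $z$ earns a positive payoff on a subset of $\Omega$ of volume at least $(1-\delta)N^d$. This subset is the union of the sets
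$$X_c=\{x\in\Omega:\|x-c\|<1,\ \|\mathcal A(x,z)-y_c\|<1/4\}.$$
Distinct sets $X_c,X_{c'}$ are at distance at least $w=\min\{1,1/(2G')\}$. Indeed, if $\|c-c'\|>3$, their distance is at least $1$. Otherwise the outputs on the two sets differ by at least $1/2$.

The open $w/2$-neighborhoods of these sets are therefore disjoint, and they lie in a cube of side $N+1$. Each $X_c$ has volume at most that of the unit ball. By the Brunn–Minkowski inequality, its neighborhood has volume at least $(1+w/2)^d\operatorname{vol}(X_c)$. Summing over $c$ and letting $N\to\infty$ gives
$$(1-\delta)(1+w/2)^d\le1.$$
Hence $w\le2\delta/((1-\delta)d)\le4\delta/d<1$, which means that $G'\ge d/(8\delta)$.

Next suppose $\mathcal A$ is $L'$-gradient Lipschitz. For unit vectors $e,e'$, the function $u(t)=\langle e',\mathcal A(x+te,z)\rangle$ satisfies
$$2\ge u(t)-u(0)\ge u'(0)t-L't^2/2\qquad\text{for all }t.$$
So $|u'(0)|\le2\sqrt{L'}$, and $\mathcal A$ is $2\sqrt{L'}$-Lipschitz. The first bound now gives $L'\ge(d/(16\delta))^2$.

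For the claim following the theorem, let $\mathcal B(x)=y_c$, where $c$ is a nearest lattice point to $x$. If $\|\hat x-x\|\le1/4$, then $f(x,\mathcal B(\hat x))>0$. Thus both bounds apply to any algorithm with values in the unit ball that has property (b) of Theorem 1 with $r=1/4$. Rescaling inputs by $4r$ and outputs by $D/2$ gives the general case. ∎

**Proof of Corollary 1.** Independently draw the seed $z$ of Theorem 3, uniform signs $\sigma\in\{\pm1\}^d$, and a uniform shift $u\in[0,2)^d$. Put $\pi(x)=\sigma\circ x+u$, where $\circ$ is the coordinatewise product. Let $c(x)$ be the index with $\chi_c(\pi(x))>0$, or a nearest integer point to $\pi(x)$ if there is no such index. Define $R(x)=\pi^{-1}(c(x))$. The bounds on displacement and time follow from Theorem 3.

Write $\chi=\sum_c\chi_c$, $e=x'-x$, and $X(t)=\chi(\pi(x+te))$. Suppose $X(0)=1$ and $\int_0^1|X'|<1$. Then $X$ is positive on $[0,1]$. The sets $\{\chi_c>0\}$ are disjoint and open, so the index is constant along the segment, and $R(x)=R(x')$.

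Fix $t$. The point $\pi(x+te)$ modulo $2$ is uniform and independent of $(\sigma,z)$. Since $\chi$ is periodic, the vector $V=\nabla\chi(\pi(x+te))$ is independent of $\sigma$. By Theorem 3(b), $\|V\|_\infty\le\xi/\delta$. By Theorem 3(c), $V=0$ with probability at least $1-\delta$, because the gradient vanishes wherever $\chi$ equals its upper bound $1$. Applying Cauchy–Schwarz over $\sigma$,
$$\mathbb E|X'(t)|=\mathbb E\Big|\sum_i\sigma_ie_iV_i\Big|\le\|e\|\,\mathbb E\|V\|_\infty\le\xi\|e\|.$$
Markov's inequality, together with $\Pr[X(0)\ne1]\le\delta$, proves the rounding bound.

For mean estimation, let $\bar x$ be the empirical mean, put $h=\epsilon/(2\sqrt d)$, and return $hR(\bar x/h)$. Rounding moves $\bar x$ by at most $\epsilon/2$. By Chebyshev's inequality, the sampling error exceeds $\epsilon/2$ with probability at most $4d/(N\epsilon^2)\le\delta$. Two independent empirical means have expected distance at most $\sqrt{2d/N}$. The two outputs therefore differ with probability at most $\delta+\xi\sqrt{2d/N}/h\le2\delta$. ∎

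## C Proofs of Results in Section 5

**Proof of Corollary 2.** Let $\mathcal B$ take $T=\lceil4LB/\epsilon^2\rceil$ projected ascent steps of size $1/L$ from a fixed $y_0\in\mathcal Y$. It returns the queried iterate with the smallest $\|\Gamma\|$. A step from $y$ increases $f$ by at least $\|\Gamma(x,y)\|^2/(2L)$, and the total increase is at most $2B$. The returned point thus has $\|\Gamma\|\le\epsilon$.

Apply Theorem 1 with $r=\epsilon/L$. Projection is nonexpansive, so $\Gamma$ is $L$-Lipschitz in $x$. Hence $\|\Gamma(x,\mathcal B(\hat x))\|\le\epsilon+Lr=2\epsilon$. ∎

**Proof of Theorem 4.** Fix the seed of $\mathcal B$, and put $h=r/\sqrt{d_2}$. Draw $T$ independent families $\chi^{(t)}$ from Theorem 3, each in dimension $d_2$ and with failure probability $\delta/T$. For a sequence $\mathbf c=(c_1,\dots,c_T)$ of lattice points, set $y_t(\mathbf c)=\Phi_t(hc_1,\dots,hc_{t-1})$. These points do not depend on $x$. Define
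$$w_{\mathbf c}(x)=\prod_{t=1}^T\chi^{(t)}_{c_t}\big(\nabla_yf_t(x,y_t(\mathbf c))/h\big),\qquad \mathcal A(x)=y_0+\sum_{\mathbf c}w_{\mathbf c}(x)\big(y_{T+1}(\mathbf c)-y_0\big).$$
If two sequences first differ at position $t$, they share the point $y_t$, so their $t$-th factors have disjoint closed supports. Induction on $t$ shows that only finitely many sequences are active on any bounded set of $x$. Thus at most one term is nonzero near any point.

To evaluate $\mathcal A$, query the gradient at $y_1$, find $c_1$, query the gradient at $y_2$, and continue. If no index exists at some step, return $y_0$. This uses at most $T$ queries. The point being rounded at step $t$ is independent of $\chi^{(t)}$. By Theorem 3(c) and a union bound, all $T$ factors equal $1$ with probability at least $1-\delta$. The output is then that of $\mathcal B$ with gradients $hc_t$, each within $r$ of the true gradient.

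It remains to bound the derivatives. Along a unit-speed line in $x$, the vector $\nabla_yf_t(x,y_t(\mathbf c))$ has a derivative of norm at most $L$, and this derivative is $\rho$-Lipschitz. By Theorem 3(b), each factor of $w_{\mathbf c}$ has first derivative at most $LK'/T$ in absolute value. That derivative is Lipschitz with constant $(LK'/T)^2+\rho K'/T$. By the product rule, the corresponding bounds for $w_{\mathbf c}$ are $LK'$ and $L^2K'^2+\rho K'$.

For every unit vector $e'$, the function $\langle e',\mathcal A\rangle$ obeys these two bounds, multiplied by $D$, along every line. It has a locally Lipschitz gradient, so its Hessian exists and is symmetric almost everywhere, with norm at most $D(L^2K'^2+\rho K')$. This gives both claimed constants. ∎

**Proof of Corollary 3.** Substitute $G'=DK$ and $L'=DK^2$ into Proposition 1. By Theorem 1(c), the total gradient of $f(x,\mathcal A_i(x,z_i))$ needs one gradient of $f$, one evaluation of the weights, and at most one output of the original algorithm. For the last assertion, substitute the constants of Theorem 4 instead. ∎
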